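\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Construction}[Theorem]{Construction}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\I{\mathcal{I}}
\def\z{\zeta}
\def\e{\varepsilon}
\def\dt{\Delta t}
\def\<{\langle}
\def\>{\rangle}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\diiv{\operatorname{div}}
\def\dist{\operatorname{dist}}
\def\Cond{\operatorname{Cond}}

\begin{document}
\title{Sharp localization of complex gamblets and the speed of fine-scale waves in PDEs with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
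\maketitle

\begin{abstract}
Fully implicit schemes for PDEs with rough coefficients lead to gamblets with a complex time step $\z$. We ask whether these gamblets inherit the finite propagation speed of the wave equation, and we determine their worst-case decay rate up to constant factors. For bounded measurable coefficients and cells of size $H\gg|\z|$, the rate per layer of cells is $\ln\big(1+\cos(\arg\z)(H/|\z|)^{1/3}\big)$. If the density is $\alpha$-H\"older, the exponent $1/3$ becomes $\min(1,(1+4\alpha)/3)$. Consequently, waves constrained to have zero cell averages obey a uniform light cone estimate if and only if $\alpha\geq1/2$. Weighting the averages by the mass restores the light cone without any regularity. We also bound the condition numbers of the subband stiffness matrices. In particular, the exponential decay and uniform conditioning of complex gamblets, conjectured by Owhadi and Zhang, hold in every sector $|\arg\z|\leq\pi/2-\delta$.
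\end{abstract}

\section{Introduction}

High order implicit schemes reduce each time step of a hyperbolic or parabolic PDE to problems of the form $s^2\mu u-\diiv(a\nabla u)=g$, where $s=2/\z$ is complex. Owhadi and Zhang \cite{OZ} proposed to solve these problems in a basis of gamblets \cite{O17} adapted to $\z$. For complex $\z$ the underlying bilinear form is neither positive nor Hermitian. They observed numerically that the gamblets remain well conditioned, and conjectured that exponential decay and bounded condition numbers persist generically \cite[Sec.~5.3]{OZ}.

Although the localization of such bases is well understood for coercive problems \cite{MP,O17,KPY,OS}, less is known for oscillatory ones. The decay estimates for the Helmholtz equation \cite{P17,GP}, including their multiresolution version \cite{HP} and recent extensions \cite{CSTW}, assume that the cell size $H$ resolves the wavelength, i.e.\ that $H|s|$ is small. This fails on the coarse levels of a gamblet hierarchy. On those levels one can rotate the bilinear form as in \cite{BH}. It then becomes coercive with constant $\theta=\cos\arg\z$, and the usual arguments give a decay rate of order $\theta$ per layer of cells.

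The Green's function does much better. Since waves travel at finite speed, its rate per layer is at least of order $H\Re s=\theta H|s|$, however rough the coefficients are. (See \cite{GSZ} for the role of this absorption length in domain decomposition.) It is natural to ask whether gamblets inherit this property, or in the time domain, whether the part of a wave that cell averages do not see still travels at finite speed. The obstacle is that a constraint on a cell average acts on the whole cell at once. The closest result we know is that of Chu and Li \cite{CL}, who study the Mori--Zwanzig memory kernel of a homogeneous one-dimensional lattice. They prove its spatial decay at time zero and the decay of its diagonal in time.

We show that the answer is negative in general, and that the loss is governed by the oscillation $\omega$ of $1/\mu$ over distances $|\z|$. For large $H|s|$, the worst-case decay rate per layer is, up to constant factors,
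\begin{equation}\label{eqlaw}
\ln\Big(1+\frac{H\Re s}{V}\Big),\qquad V=\big(1+\omega^2H|s|\big)^{2/3}.
\end{equation}
The number $V$ acts as a propagation speed at frequency $|s|$. It stays bounded at high frequencies precisely when the density is $1/2$-H\"older inside the cells. The regularity of $a$ plays no role in the upper bounds.

In Section \ref{secgam} we state the two halves of \eqref{eqlaw} and the bounds on condition numbers. In Section \ref{secwave} we deduce a light cone for fine-scale waves, and its failure below the exponent $1/2$. Section \ref{secrk} treats Runge--Kutta schemes. For the $\nu$-stage Gauss--Legendre scheme with $\dt=H$, the worst-case rate of the gamblets of \cite{OZ} tends to zero like $\nu^{-1/3}$, whereas with mass weighted measurements it grows like $\ln\nu$. The proofs are given in the appendix. We work with continuous gamblets on cubical partitions, and we do not analyze the accumulation of errors in the discrete transform.

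\section{Complex gamblets}\label{secgam}

\subsection{The PDE}
Let $H>0$ and let $(\tau_i)_{i\in\I}$ be a finite or infinite family of cells of the grid $H\mathbb Z^d$. Let $\Omega$ be the interior of the union of their closures. Let $a$ be a real symmetric matrix field and $\mu$ a real function, both measurable, with
\[
0<\lambda_{\min}(a)\leq a(x)\leq\lambda_{\max}(a),\qquad 0<\mu_{\min}\leq\mu(x)\leq\mu_{\max}.
\]
For $\Re\z>0$ write
\[
s:=2/\z,\qquad \kappa:=H|s|,\qquad \sigma:=H\Re s,\qquad \theta:=\sigma/\kappa=\cos\arg\z .
\]
The Dirichlet problem for $s^2\mu u-\diiv(a\nabla u)=g$ has the bilinear form and local energy norms
\[
\<u,v\>_\z:=\int_\Omega s^2\mu uv+\nabla v^Ta\nabla u,\qquad
\|u\|_U^2:=\int_U|s|^2\mu|u|^2+\nabla\bar u^Ta\nabla u .
\]
We write $\|u\|:=\|u\|_\Omega$. We have $|\<u,v\>_\z|\leq\|u\|\|v\|$ and
\begin{equation}\label{eqrot}
\Re\big(e^{-\mathrm i\arg s}\<u,\bar u\>_\z\big)=\theta\|u\|^2 .
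\end{equation}
The identity \eqref{eqrot} also holds pointwise for the integrands.

The letter $C$ denotes constants depending only on $d$ and the four bounds on $a$ and $\mu$. We write $C_*$ when the constant is also independent of $\lambda_{\min}(a)$.

\subsection{The measurement functions}
\begin{Construction}
Let $\phi_i:=\varpi1_{\tau_i}/\|\varpi\|_{L^2(\tau_i)}$, where either $\varpi=1$ (\emph{Haar measurements}, as in \cite{OZ}) or $\varpi=\mu$ (\emph{mass measurements}).
\end{Construction}
Both choices are orthonormal and nested under refinement, so both fit the framework of \cite{OZ}. We fix one level and omit its index. Write
\[
\K:=\Big\{v\in H^1_0(\Omega)\ \Big|\ \int\phi_iv=0\text{ for all }i\in\I\Big\}.
\]

\begin{Definition}
Let $\omega$ be the essential supremum of $|(\varpi/\mu)(x)-(\varpi/\mu)(y)|$ over pairs $x,y$ in a common cell with $|x-y|\leq|\z|$. Set $V:=(1+\kappa\omega^2)^{2/3}$.
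\end{Definition}
We always have $\omega\leq C_*$. For mass measurements, $\omega=0$ and $V=1$.

\subsection{Exponential decay}
By \eqref{eqrot} and the Lax--Milgram lemma, for each $c\in\ell^2(\I)$ there is a unique $\psi_c\in H^1_0(\Omega)$ such that
\[
\int\phi_j\psi_c=c_j\quad(j\in\I),\qquad \<\psi_c,v\>_\z=0\quad(v\in\K).
\]
The complex gamblet $\psi_i$ of \cite{OZ} corresponds to $c_j=\delta_{i,j}$.

Given a union of cells $\Omega_0$, let $\Omega_{n+1}$ be obtained from $\Omega_n$ by adding all cells that touch it. When $\Omega_0=\tau_i$, write $\psi_i^n$ for the gamblet of the domain $\Omega_n$, extended by zero.

\begin{Theorem}\label{thmdecay}
Let $\Re\z>0$ and $\Omega_0=\tau_i$. Then $\|\psi_i\|\leq C\theta^{-1}(H^{-1}+|s|)$ and, for $n\geq1$,
\begin{equation}\label{eqdecay}
\|\psi_i\|_{\Omega\setminus\Omega_n}\leq\Big(1+\frac{\sigma}{C_*V}\Big)^{-n/2}\|\psi_i\|,
\qquad
\|\psi_i-\psi_i^n\|\leq\frac C\theta\|\psi_i\|_{\Omega\setminus\Omega_{n-1}} .
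\end{equation}
Furthermore, there is $\kappa_1=C^{-1}$ such that for $\kappa\leq\kappa_1$ these estimates hold with $\theta$ replaced by $1$ and $\sigma/(C_*V)$ replaced by $C^{-1}$.
\end{Theorem}

The last assertion is the known resolved regime \cite{P17,HP}, included for completeness. Define the decay rate
\[
\gamma:=\liminf_{n\to\infty}\Big(-\frac1n\ln\|\psi_i\|_{\Omega\setminus\Omega_n}\Big).
\]
Theorem \ref{thmdecay} gives $\gamma\geq C_*^{-1}\ln(1+\sigma/V)$. The next theorem shows that this is sharp for every argument of $\z$ and every size of the oscillation.

\begin{Theorem}\label{thmsharp}
There are absolute constants $\kappa_0$ and $C_0$ with the following property. Let $\Omega=\R^d$, $\Re\z>0$, $\kappa\geq\kappa_0$ and $\omega_0\in[0,1]$. Set $V_0:=(1+\kappa\omega_0^2)^{2/3}$. Then there are scalar, piecewise smooth, $H$-periodic coefficients $a(x_1)\in[\frac12,16]$ and $\mu(x_1)\in[\frac12,2]$ with
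\begin{equation}\label{eqmod}
|\mu(x)^{-1}-\mu(y)^{-1}|\leq\omega_0\min\big(1,|x-y|/|\z|\big),
\end{equation}
whose gamblets for Haar measurements satisfy $\gamma\leq C_0\ln(1+\sigma/V_0)$.
\end{Theorem}

The proofs are in Subsections \ref{secpfdecay} and \ref{secpfsharp}.

\begin{Example}\label{exholder}
Consider all coefficients with $\frac12\leq a\leq16$ and $\frac12\leq\mu\leq2$. Call the density $\alpha$-H\"older if $|\mu(x)^{-1}-\mu(y)^{-1}|\leq(|x-y|/H)^\alpha$. Taking $\omega_0=1$, $(2/\kappa)^\alpha$ or $0$, we obtain the smallest rate in each class, up to constant factors, for $\kappa\geq\kappa_0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
measurements & density & smallest $\gamma$\\\hline
Haar & measurable & $\ln(1+\theta\kappa^{1/3})$\\
Haar & $\alpha$-H\"older, $0<\alpha\leq1/2$ & $\ln(1+\theta\kappa^{(1+4\alpha)/3})$\\
Haar & $\alpha$-H\"older, $1/2\leq\alpha\leq1$ & $\ln(1+\theta\kappa)$\\
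mass & measurable & $\ln(1+\theta\kappa)$
\end{tabular}
\end{center}
The last line is sharp because the two kinds of measurements coincide for constant $\mu$.
\end{Example}

\begin{Remark}
The extremal coefficients depend on $\z$. The choice $\Omega=\R^d$ is only a convenience. By \eqref{eqdecay}, the gamblets of large cubes converge to those of $\R^d$. Hence no better rate can hold on cubes with constants independent of the number of cells.
\end{Remark}

\subsection{Condition numbers}
Let $A_{i,j}:=\<\psi_i,\psi_j\>_\z$. Assume that the cells refine a partition of $\Omega$ into cubes of side $2H$. Let $\pi$ be the matrix expressing the measurement functions of these cubes in terms of the $\phi_i$. As in \cite{OZ}, let $W$ be a real matrix whose rows are an orthonormal basis of $\operatorname{Ker}\pi$. The stiffness matrix of the subband is $B:=WAW^T$.

\begin{Theorem}\label{thmcond}
Let $\Re\z>0$. If $\kappa\leq\kappa_1$, then $\Cond(B)\leq C$, and $\Cond(A)\leq C\theta^{-2}(\operatorname{diam}\Omega/H)^2$ when $\Omega$ is bounded. If $\kappa\geq\kappa_1$, then
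\begin{equation}\label{eqcond}
\max\big(\Cond(A),\Cond(B)\big)\leq C\Big(1+\frac{V^{3/2}}{\sigma}\Big)^2\leq\frac{C}{\theta^2}.
\end{equation}
The power $\theta^{-2}$ cannot be improved, even for the Laplacian.
\end{Theorem}

The proof is in Subsection \ref{secpfcond}. The factor $\theta^{-2}$ is familiar from Schur complements of matrices with numerical range in a sector \cite{DL}. The first bound in \eqref{eqcond} says more. With mass measurements, for instance, only the levels with $1/|s|\lesssim H\lesssim1/\Re s$ can be badly conditioned or poorly localized, and there are $\mathcal O(1+\ln\frac1\theta)$ of them. We do not claim that this first bound is sharp for all parameters.

\section{The wave PDE with rough coefficients}\label{secwave}

\subsection{Fine-scale waves}
A \emph{fine-scale wave} is a solution $w\in C(\R;\K)\cap C^1(\R;L^2(\Omega))$ of
\begin{equation}\label{eqfine}
\frac{d^2}{dt^2}\int_\Omega\mu wv+\int_\Omega\nabla v^Ta\nabla w=0\qquad(v\in\K).
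\end{equation}
This is the equation for the unknowns that are eliminated when the wave equation is reduced to its measurements. In the Mori--Zwanzig formalism it generates the memory kernel (see \cite{CL}).

By the spectral theorem, \eqref{eqfine} has a unique solution for all $w(0)\in\K$ and all $\partial_tw(0)\in L^2(\Omega)$ with vanishing measurements. Write
\[
E(t,U):=\int_U\mu|\partial_tw|^2+\nabla\bar w^Ta\nabla w .
\]
The total energy $E_0:=E(t,\Omega)$ is conserved.

\subsection{The light cone}
The first part of the following theorem is a time averaged bound of Lieb--Robinson type \cite{LR}. It holds although the generator is unbounded.

\begin{Theorem}\label{thmcone}
(1) Assume that $|(\varpi/\mu)(x)-(\varpi/\mu)(y)|\leq M(|x-y|/H)^{1/2}$ whenever $x,y$ lie in a common cell. For mass measurements this holds with $M=0$. Set $V_*:=(1+2M^2)^{2/3}$. Then every fine-scale wave with initial data supported in $\Omega_0$ satisfies
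\[
\frac1T\int_0^TE(t,\Omega\setminus\Omega_n)\,dt\leq\Big(\frac{C_*V_*T}{nH}\Big)^nE_0\qquad(T>0,\ n\geq1).
\]
(2) Let $\Omega=\R^d$, $H=1$ and $0<\alpha<1/2$, and use Haar measurements. For every $K\geq1$ there are coefficients as in Example \ref{exholder} with $\alpha$-H\"older density, and a fine-scale wave with initial data supported in one cell $\Omega_0$, such that
\[
\sup_{n\geq1,\ T>0}\ e^{n/K-KT}\int_0^TE(t,\Omega\setminus\Omega_n)\,dt=\infty .
\]
\end{Theorem}

The proof is in Subsection \ref{secpfcone}. The speed of sound in the media of part (2) is at most $\sqrt{32}$. Yet no light cone with exponential tails, whatever its speed, is valid for the fine-scale waves of all of them.

\section{Higher order implicit schemes}\label{secrk}

Let $\lambda$ be an eigenvalue of a Runge--Kutta matrix with $\Re\lambda>0$, as for the Gauss--Legendre, Radau IIA and Lobatto IIIC schemes. After the diagonalization of \cite[Sec.~5]{OZ}, one needs the gamblets with $s^2=1/(\lambda\dt)$ for the parabolic equation, and with $s=1/(\lambda\dt)$ for the wave equation.

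\begin{Corollary}\label{corrk}
For the parabolic equation, $\gamma\geq C^{-1}$ and $\Cond(B)\leq C$, uniformly in the scheme, the time step and the level. For the wave equation, $\gamma\geq C^{-1}\cos\arg\lambda$ and $\Cond(B)\leq C(\cos\arg\lambda)^{-2}$, uniformly in the time step and the level.
\end{Corollary}
\begin{proof}
We have $\theta\geq1/\sqrt2$ in the first case and $\theta=\cos\arg\lambda$ in the second. For $\kappa\geq\kappa_1$ we have $\sigma/V\geq\theta/C$. Apply Theorems \ref{thmdecay} and \ref{thmcond}.
\end{proof}

For the $\nu$-stage Gauss--Legendre scheme, the numbers $1/\lambda$ are the poles of the $(\nu,\nu)$ Pad\'e approximant of the exponential. We use the following classical facts \cite{Ol,SV,DT}: as $\nu\to\infty$, all these poles have modulus comparable to $\nu$, and their smallest real part is comparable to $\nu^{1/3}$. When $H=\dt$, this says that $\kappa\asymp\nu$ and $\min_\lambda\sigma\asymp\nu^{1/3}$. Example \ref{exholder} then gives the following.

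\begin{Corollary}
Consider the $\nu$-stage Gauss--Legendre scheme for the wave equation on $\R^d$, at the level $H=\dt$. As $\nu\to\infty$, the infimum of $\gamma$ over the eigenvalues $\lambda$ and the measurable coefficients of Example \ref{exholder} is comparable to $\nu^{-1/3}$ for Haar measurements, and to $\ln\nu$ for mass measurements.
\end{Corollary}

For comparison, the sectorial bound of Corollary \ref{corrk} gives only $\nu^{-2/3}$ in both cases.

\section{Appendix}

In Subsections \ref{secpfdecay}--\ref{secpfsharp} we rescale so that $H=1$. For each cell, fix a multiple $\beta_j\in H^1_0(\tau_j)$ of $\dist(\cdot,\partial\tau_j)$ with $\int\phi_j\beta_j=1$. Then $\|\beta_j\|\leq C_*(1+\kappa)$.

\subsection{Proof of Theorem \ref{thmdecay}}\label{secpfdecay}
We follow the cut-off iteration of \cite{MP,O17}, with two changes. The cut-off varies in a layer of width $1/V$, and the equation is used to estimate both the Lagrange multiplier and the measurement created by the cut-off. For $0<\ell\leq1$ write
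\[
e(\ell):=(\omega^2\ell+\kappa^{-1})^{1/2}.
\]

\begin{Lemma}\label{lemcell}
Let $\tau$ be a cell with measurement function $\phi$. Let $u\in H^1(\tau)$ and $\Lambda\in\mathbb C$ satisfy $\<u,g\>_\z=\Lambda\int\phi g$ for all $g\in H^1_0(\tau)$.
\begin{enumerate}
\item If $\kappa\leq1$, then $|\Lambda|\leq C_*\|u\|_\tau$. If $\kappa\geq1$, there is $\delta\in[C_*^{-1},C_*]$, independent of $u$, such that
\begin{equation}\label{eqmult}
\Big|s^2\int\phi u-\delta\Lambda\Big|\leq C_*\kappa\,e(1)\|u\|_\tau .
\end{equation}
\item Assume that $\int\phi u=0$. Let $\chi$ be Lipschitz with $0\leq\chi\leq1$ and $|\nabla\chi|\leq V$, and let $\chi$ vanish at distance more than $1/V$ from $\partial\tau$. Then
\begin{equation}\label{eqflux}
\Big|\Lambda\int\phi\chi\bar u\Big|+\Big|\int_\tau\bar u\,\nabla\chi^Ta\nabla u\Big|\leq C_*\frac V\kappa\|u\|_\tau^2 .
\end{equation}
\end{enumerate}
\end{Lemma}

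\begin{proof}
We have $\|u\|_{L^2(\tau)}\leq C_*\|u\|_\tau/\kappa$, which bounds the second term of \eqref{eqflux} for all $\kappa$. If $\kappa\leq1$, testing with the bubble $\beta_j$ of $\tau$ gives $|\Lambda|\leq C_*\|u\|_\tau$, and the bound on the first term follows.

Let $\kappa\geq1$ and $F:=\phi/\mu$. Let $\tilde F(x)$ be the average of $F$ over $\tau$ with weight $(1-\kappa|x-\cdot|)_+$. The weight has integral at least $C_*^{-1}\kappa^{-d}$ over $\tau$, and its support has diameter $|\z|$. Therefore
\[
C_*^{-1}\leq\tilde F\leq C_*,\qquad|\tilde F-F|\leq C_*\omega,\qquad|\nabla\tilde F|\leq C_*\kappa\omega .
\]
Let $\vartheta:=\min(1,4\kappa\dist(\cdot,\partial\tau))$. Take either $\chi=1$ and $\ell=1$, or $\chi$ as in (2) and $\ell=1/V$. In both cases the support of $\chi$ has measure at most $2d\ell$, and $1/\ell\leq C_*\kappa$. Hence $g:=\chi\vartheta\tilde F\in H^1_0(\tau)$ satisfies
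\[
\|\chi F-g\|_{L^2(\tau)}^2\leq C_*e(\ell)^2,\qquad
\|\nabla g\|_{L^2(\tau)}^2\leq C_*(\ell^{-1}+\kappa+\kappa^2\omega^2\ell)\leq C_*\kappa^2e(\ell)^2 .
\]
Testing the equation with $g$ gives
\begin{equation}\label{eqtest}
\Big|s^2\int\phi\chi u-\Lambda\int\phi g\Big|
=\Big|s^2\int_\tau\mu u(\chi F-g)-\int_\tau\nabla g^Ta\nabla u\Big|
\leq C_*\kappa\,e(\ell)\|u\|_\tau .
\end{equation}
For $\chi=1$ this is \eqref{eqmult}, with $\delta=\int\phi\vartheta\tilde F$.

If $\int\phi u=0$, then \eqref{eqmult} gives $|\Lambda|\leq C_*\kappa e(1)\|u\|_\tau$. Insert this in \eqref{eqtest} with $\ell=1/V$. Since $0\leq\int\phi g\leq C_*\ell$ and $\ell e(1)\leq e(\ell)$, we get $|\int\phi\chi u|\leq C_*\kappa^{-1}e(\ell)\|u\|_\tau$. The first term of \eqref{eqflux} is thus at most $C_*e(1)e(1/V)\|u\|_\tau^2$. Finally,
\[
\kappa\,e(1)e(1/V)=(1+\kappa\omega^2)^{1/2}(1+\kappa\omega^2/V)^{1/2}\leq V^{3/4}(2V^{1/2})^{1/2}=\sqrt2\,V.\qedhere
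\]
\end{proof}

\begin{Lemma}\label{lemiter}
Let $u\in H^1_0(\Omega)$ have vanishing measurements outside $\Omega_0$. Assume that $\<u,v\>_\z=0$ for all $v\in\K$ that vanish on $\Omega_0$. Then
\[
\|u\|^2_{\Omega\setminus\Omega_n}\leq\Big(1+\frac\sigma{C_*V}\Big)^{-n}\|u\|^2_{\Omega\setminus\Omega_0}.
\]
If $\kappa\leq\kappa_1$, the same holds with $C^{-1}$ in place of $\sigma/(C_*V)$.
\end{Lemma}

\begin{proof}
Let $\Lambda_j:=\<u,\beta_j\>_\z$. If $v\in H^1_0(\Omega)$ vanishes on $\Omega_0$, then so does $v-\sum_j(\int\phi_jv)\beta_j\in\K$. Hence $\<u,v\>_\z=\sum_j\Lambda_j\int\phi_jv$.

Let $S:=\Omega\setminus\Omega_{n+1}$ and $R:=\Omega_{n+1}\setminus\Omega_n$. Let $\chi:=(1-V\dist_\infty(\cdot,S))_+$, where the distance is taken in the maximum norm. This function vanishes on $\Omega_n$, and the choice $v=\chi\bar u$ yields
\begin{equation}\label{eqcacc}
\int_\Omega\chi\big(s^2\mu|u|^2+\nabla\bar u^Ta\nabla u\big)
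=\sum_{\tau_j\subset R}\Big(\Lambda_j\int\phi_j\chi\bar u-\int_{\tau_j}\bar u\,\nabla\chi^Ta\nabla u\Big).
\end{equation}
By \eqref{eqrot} and \eqref{eqflux}, $\theta\|u\|_S^2\leq C_*V\kappa^{-1}\|u\|_R^2$. Thus $\|u\|_{S\cup R}^2\geq(1+\sigma/(C_*V))\|u\|_S^2$, and we iterate.

On a cell of side $1$ or $2$ where the measurement of $u$ vanishes, Poincar\'e's inequality gives $\|u\|_{L^2}\leq C\|\nabla u\|_{L^2}$. Choose $\kappa_1\leq1$ so that, on such a cell $\tau$,
\begin{equation}\label{eqres}
\Re\int_\tau\big(s^2\mu|u|^2+\nabla\bar u^Ta\nabla u\big)\geq\tfrac12\|u\|_\tau^2\qquad(\kappa\leq\kappa_1).
\end{equation}
For these $\kappa$ we have $V\leq C$. By Poincar\'e's inequality and Lemma \ref{lemcell}(1), all contributions of $R$ to \eqref{eqcacc} are bounded by $C\|u\|_R^2$. Hence $\|u\|_S^2\leq C\|u\|_R^2$, and we iterate as before.
\end{proof}

We now prove Theorem \ref{thmdecay}. The first estimate in \eqref{eqdecay} is Lemma \ref{lemiter}. Applying \eqref{eqrot} to $\psi_i-\beta_i\in\K$ gives $\|\psi_i-\beta_i\|\leq\theta^{-1}\|\beta_i\|$, which bounds $\|\psi_i\|$.

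For the second estimate, let $\chi:=(1-\dist_\infty(\cdot,\Omega\setminus\Omega_n))_+$ and
\[
v:=(1-\chi)\psi_i+\sum_{\tau_j\subset\Omega_n\setminus\Omega_{n-1}}\Big(\int\phi_j\chi\psi_i\Big)\beta_j .
\]
Then $v\in H^1_0(\Omega_n)$ has the same measurements as $\psi_i$. Poincar\'e's inequality gives $\|\psi_i-v\|\leq C\|\psi_i\|_{\Omega\setminus\Omega_{n-1}}$. The conjugate of $v-\psi_i^n$ is an admissible test function for both gamblets, so
\[
\theta\|\psi_i-\psi_i^n\|^2\leq|\<\psi_i-\psi_i^n,\overline{\psi_i-v}\>_\z|\leq\|\psi_i-\psi_i^n\|\,\|\psi_i-v\|.
\]
For $\kappa\leq\kappa_1$, use \eqref{eqres} in place of \eqref{eqrot}.\qed

\subsection{Proof of Theorem \ref{thmcond}}\label{secpfcond}
For $v\in H^1_0(\Omega)$ we have $\<\psi_c,v\>_\z=\sum_j(Ac)_j\int\phi_jv$. Thus Lemma \ref{lemcell} applies to $\psi_c$ with multipliers $(Ac)_j$, and $\theta\|\psi_c\|^2\leq|\bar c^TAc|$.

Let $\kappa\geq\kappa_1$. For $\kappa_1\leq\kappa\leq1$, the bound $|\Lambda|\leq C_*\|u\|_\tau$ shows that \eqref{eqmult} remains true with $\delta=1$ and $C$ in place of $C_*$. Let $\Gamma:=\operatorname{diag}(1/\delta_j)$ and $Y:=e(1)^2/\theta=V^{3/2}/\sigma$. Summing the squares of \eqref{eqmult} gives
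\[
|Ac-s^2\Gamma c|\leq C\kappa\,Y^{1/2}|\bar c^TAc|^{1/2}.
\]
Since $C^{-1}\leq\Gamma\leq C$, it follows that
\[
|Ac|\leq C\kappa^2|c|+C\kappa\big(Y|c||Ac|\big)^{1/2},\qquad
\kappa^2|c|^2\leq C|\bar c^TAc|+C\kappa|c|\big(Y|\bar c^TAc|\big)^{1/2}.
\]
By Young's inequality,
\[
|Ac|\leq C\kappa^2(1+Y)|c|,\qquad|\bar c^TAc|\geq\frac{\kappa^2|c|^2}{C(1+Y)} .
\]
Both bounds pass to $B$, because $W^T$ is a real isometry. This proves \eqref{eqcond}, since $e(1)\leq C$.

Let $\kappa\leq\kappa_1$. Lemma \ref{lemcell}(1) gives $|Ac|\leq C\|\psi_c\|$. If $\pi c=0$, the coarse measurements of $\psi_c$ vanish. Then $|c|\leq\|\psi_c\|_{L^2}\leq C\|\psi_c\|$, and $\Re\bar c^TAc\geq\frac12\|\psi_c\|^2$ by \eqref{eqres}. Hence $\|\psi_c\|$ is comparable to $|c|$, and $\Cond(B)\leq C$. For general $c$, we get $|Ac|\leq C\theta^{-1}|c|$ from $\theta\|\psi_c\|^2\leq|\bar c^TAc|$. The bound on $\Cond(A)$ then follows from $|c|\leq C\operatorname{diam}(\Omega)\|\psi_c\|$.

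Finally, take $\Omega=\R$ and $a=\mu=1$. The matrix $A^{-1}$ has entries $\int\phi_i(s^2-\partial_x^2)^{-1}\phi_j$. With $t=\cos\xi$, its Fourier symbol is
\[
\hat A(t)^{-1}=\sum_{p\in\xi+2\pi\mathbb Z}\frac{2(1-t)}{p^2(p^2+s^2)}
=\frac1{s^2}\Big(1-\frac{(1-t)\sinh s}{s(\cosh s-t)}\Big).
\]
The symbol of $B$ is $\frac12\big((1-t)\hat A(t)+(1+t)\hat A(-t)\big)$. At $s=3\pi\mathrm i/2$, the only zero of $\hat A$ is $t=0$ and its only pole is $t_0=2/(3\pi+2)$. For $s=\sigma+3\pi\mathrm i/2$ and $\sigma\to0$, the symbol of $B$ is therefore $\mathcal O(\sigma)$ at $0$, and has modulus at least $C^{-1}/\sigma$ at $t_0$. Thus $\Cond(B)\geq C^{-1}\theta^{-2}$.\qed

\subsection{Proof of Theorem \ref{thmsharp}}\label{secpfsharp}
In this subsection all constants are absolute, and $\kappa_0$ is chosen last. In the main example (Step 5), each cell has a short cavity at either end. Mirrors isolate the two cavities from each other, and the constraint couples them directly. A fine-scale wave then only has to cross the cavities, whose length is of order $1/V_0$.

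\paragraph{Step 1: reduction to a discriminant.}
It suffices to treat $d=1$. Indeed, for coefficients depending only on $x_1$, the integral of $\psi_i$ over $x_2,\ldots,x_d$ converges by Theorem \ref{thmdecay}. It is the one-dimensional gamblet, which therefore decays at least at the rate of $\psi_i$. By conjugation we may also assume $\Im s\geq0$.

We will choose functions $b(y)\in\{1,4\}$ and $f(y)\in[\frac23,\frac43]$ on $I:=(0,\frac12)$, with $b=1$ near both endpoints. Extend them to even $1$-periodic functions. For $t\in(1,2)$ define
\[
f_0:=\int_0^1f,\qquad x:=\frac1{f_0}\int_0^yf,\qquad\mu:=\frac{f_0}f,\qquad a:=\frac{tb}\mu .
\]
These coefficients take values in the required ranges, and the change of variable preserves the cells. Write $Lu:=-(bu')'$ and $z:=s^2/t$. In the variable $y$, the gamblet equation reads $(L+z)\psi=\Lambda_jf$ on $(j,j+1)$. The measurement of that cell is $f_0^{-1}\int_j^{j+1}f\psi$.

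Replacing $s$ by $s/\sqrt t$ preserves $\theta$ and changes $\kappa,\sigma,V_0$ by bounded factors, so we rename it $s$. If $\theta\leq\frac12$, we choose $t$ so that
\begin{equation}\label{eqk}
z=s^2=-k^2+\mathrm i\eta,\qquad k\in\tfrac{3\pi}2+4\pi\mathbb N .
\end{equation}
Then $k\asymp\kappa$, $\eta\asymp k\sigma$, $\Im s\geq k$ and $|s-\mathrm ik|\leq2\sigma$.

From now on integrals and the $L^2$ norm $\|\cdot\|_2$ are taken over $I$. As in the theory of Hill's equation \cite{MW}, we separate odd and even solutions. Let $u_o,u_n,u_e$ have the value $1$ at $0$ and solve
\begin{align*}
(L+z)u_o&=0,& u_o(\tfrac12)&=0,\\
(L+z)u_n&=0,& u_n'(\tfrac12)&=0,\\
(L+z)u_e&\in\mathbb Cf,& u_e'(\tfrac12)&=0,\qquad\textstyle\int fu_e=0 .
\end{align*}
They exist and are unique by \eqref{eqrot}. Let $m_o,m_n,m_e$ be the corresponding values of $-u'(0)$. In each case $m=\int b|u'|^2+z|u|^2\neq0$, so that
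\begin{equation}\label{eqim}
\Im m=\Im z\,\|u\|_2^2 .
\end{equation}
Green's formula gives
\begin{equation}\label{eqgreen}
\int u_n(L+z)v=v'(0)+m_nv(0)\qquad\text{if }v'(\tfrac12)=0 .
\end{equation}
Let $p$ solve $(L+z)p=f$ with $p(0)=p'(\frac12)=0$. Set $r:=\int fu_n$ and $\Theta:=\int fp$. Then $\bar\Theta=\int b|p'|^2+z|p|^2\neq0$ and $u_e=u_n-(r/\Theta)p$. Since $p'(0)=r$ by \eqref{eqgreen},
\begin{equation}\label{eqme}
m_e=m_n+r^2/\Theta .
\end{equation}

Let $\psi$ be the gamblet of the cell $(0,1)$. On any other cell $(j,j+1)$ it is a combination of $u_e$ and $u_o$, extended evenly and oddly about the midpoint, with coefficients $\frac12(\psi(j)\pm\psi(j+1))$. In all our examples $m_o\neq m_e$. Continuity of the flux then gives
\[
\psi(j+1)+\psi(j-1)=2D\,\psi(j)\quad(j\geq2),\qquad D:=\frac{m_o+m_e}{m_o-m_e}.
\]
If $r\neq0$, then $\psi(1)\neq0$. Otherwise $\psi(0)=\psi(1)=0$ by symmetry, and $\psi$ vanishes outside $(0,1)$ by \eqref{eqrot}. Then $\psi'(0)=0$, so $\Lambda_0r=0$ by \eqref{eqgreen}. This forces $\Lambda_0=0$ and $\psi=0$, a contradiction.

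For $r\neq0$ we conclude that $\gamma\leq|\Im\xi|$, where $\cos\xi=D$. In particular,
\begin{equation}\label{eqD}
\gamma\leq\ln(1+2|D|),\qquad\text{and}\qquad\gamma\leq2|\Im D|\quad\text{if }|D|\leq\tfrac12 .
\end{equation}
The condition $r\neq0$ is harmless. The function $r$ is analytic in $z\notin(-\infty,0]$ and positive for $z>0$. So $r\neq0$ after an arbitrarily small change of $t$, with $b$ and $f$ fixed, and $D$ depends continuously on $t$.

\paragraph{Step 2: mirrors.}
We use quarter-wave layers, a classical way of trapping waves in rough media (compare \cite{CZ}). Let $J:=4\lceil\ln k\rceil$, so that $2^J\geq k$. A \emph{mirror at} $y_0\in(0,\frac15]$ consists of $J$ consecutive double layers starting at $y_0$. Each has $b=1$ on a length $\pi/(2k)$, followed by $b=4$ on a length $\pi/k$. Elsewhere $b=1$.

The mirror ends at a point $y_1\leq\frac14$ with $ky_1\equiv ky_0\pmod{2\pi}$. For solutions of $Lv=k^2v$, each double layer multiplies the vector $(v,bv'/k)$ by $\operatorname{diag}(-\frac12,-2)$.

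\paragraph{Step 3: constant density.}
We show that $\gamma\leq C\ln(1+\sigma)$ can be achieved with $f=1$. In this case $r=m_n/z$ and $p=(1-u_n)/z$, so \eqref{eqme} becomes
\begin{equation}\label{eqconst}
\frac1{m_e}=\frac1{m_n}-\frac2z .
\end{equation}

First take $b=1$. Then $m_n=s\tanh\frac s2$, $m_o=s\coth\frac s2$ and
\[
D=\frac{s\cosh s-\sinh s}{s-\sinh s}.
\]
If $\theta>\frac12$, then $|D|\leq C\kappa\leq2C\sigma$, and the claim follows from \eqref{eqD}. Next let $\theta\leq\frac12$ and $\sigma\leq K_1$, where $K_1$ is a large constant fixed below. By \eqref{eqk}, $D(\mathrm ik)$ is real and $\mathcal O(1/k)$. The derivative of $D$ is bounded on $|s-\mathrm ik|\leq2K_1$. Hence $|D-D(\mathrm ik)|\leq C\sigma$, and \eqref{eqD} gives $\gamma\leq C\sigma$.

It remains to treat $\theta\leq\frac12$ and $\sigma>K_1$. Place a mirror at $y_0=\pi/(2k)$, so that $k(y_1-\frac12)\equiv-\pi/4$. The solution of $Lv=k^2v$ with $v'(\frac12)=0$ can be normalized to have data $(v,bv'/k)=2^{-J}(1,1)$ at $y_1$. Its data are then $(1,4^{-J})$ at $y_0$ and $(-4^{-J},1)$ at $0$, and $\|v\|_2^2\leq C/k$. By \eqref{eqgreen} and \eqref{eqim},
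\[
k\leq4^{-J}|m_n|+\eta\|v\|_2\|u_n\|_2\leq4^{-J}|m_n|+C(\sigma|m_n|)^{1/2}.
\]
Therefore $|m_n|\geq C^{-1}k^2/\sigma$.

On $(\frac14,\frac12)$, the functions $u_n$ and $u_o$ are multiples of $\cosh s(y-\frac12)$ and $\sinh s(y-\frac12)$. So \eqref{eqim} gives
\[
|u_n(\tfrac12)|^2\leq Ce^{-\sigma/2}|m_n|/k,\qquad|u_o'(\tfrac12)|^2\leq Ce^{-\sigma/2}k|m_o| .
\]
The Wronskian is constant, whence
\[
|m_n-m_o|=|u_n(\tfrac12)u_o'(\tfrac12)|\leq Ce^{-\sigma/2}|m_nm_o|^{1/2}.
\]
For $K_1$ large it follows that $|m_o|\asymp|m_n|$ and $|m_o^{-1}-m_n^{-1}|\leq C\sigma e^{-\sigma/2}k^{-2}\leq|z|^{-1}$. By \eqref{eqconst}, $|m_e^{-1}-m_o^{-1}|\geq|z|^{-1}$ and $|m_e^{-1}+m_o^{-1}|\leq C\sigma k^{-2}$. Thus $|D|\leq C\sigma$, which proves the claim.

This settles the theorem when $V_0$ is bounded by a constant. It also settles it when $\theta>\frac12$, since then $\sigma/V_0\geq C^{-1}\sigma^{1/3}$. From now on $\theta\leq\frac12$ and $V_0$ is large. For a small constant $\e_0$, set
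\[
\e:=\e_0\omega_0,\qquad\ell_*:=(\e^2k)^{-2/3},\qquad X:=\sigma\ell_* .
\]
We may assume $\ell_*\leq\frac18$, and in particular $\e^2k\geq1$. Since $X\asymp\sigma/V_0$, we must achieve $\gamma\leq C\ln(1+X)$.

\paragraph{Step 4: a resonant density.}
We prescribe a constrained solution at frequency $k$ and read off the density from it.

\begin{Lemma}\label{lemdens}
Let $\ell\leq\frac18$ satisfy $\e k\ell\geq10$, and set $h:=\e\ell/k$. Assume that $b=1$ on $(0,\ell)\cup(\frac14,\frac12)$. There is a real smooth function $v$ on $\bar I$ such that $f:=(L-k^2)v$ satisfies
\[
|f-1|+|f'|/k\leq C\e,\qquad\int fv=0,
\]
and such that $v(0)\in[0.9h,h]$, $v'(0)=-kh$, $v'(\frac12)=0$ and
\begin{equation}\label{eqv}
|v|\leq C\Big(\frac1{k^2}+h1_{(0,\ell)}+\frac{1_{(1/4,1/2)}}{\e k^2}\Big),\qquad
\|v\|_2^2\leq Ch^2\ell\Big(1+\frac{\ell_*^3}{\ell^3}\Big).
\end{equation}
The constants do not depend on $\e_0$.
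\end{Lemma}

\begin{proof}
Let $P(y):=P_0(y/\ell)$, where $P_0\in C_c^\infty([0,1))$ is fixed and equals $1$ near $0$. Fix $Q\in C_c^\infty(\frac14,\frac12)$ with $\int Q^2=1$. Let $g_1:=\cos ky-\sin ky$ and $g_2:=\cos(k\sqrt{1+\e^2}\,y)$. For $\rho\in[0,2]$ put
\[
v:=-k^{-2}+v_1+\rho v_2,\qquad v_1:=hPg_1,\qquad v_2:=(\e k^2)^{-1}Qg_2 .
\]
The boundary values and \eqref{eqv} follow from $k^2h=\e k\ell$ and $(\e k^2)^{-2}=h^2\ell\,(\ell_*/\ell)^3$.

Since $v$ is constant where $b\neq1$, we have $f=1+f_1+\rho f_2$, where
\[
f_1=-h(2P'g_1'+P''g_1),\qquad f_2=\e Qg_2-(\e k^2)^{-1}(2Q'g_2'+Q''g_2).
\]
Because $k\ell\geq1$ and $(\e k)^{-1}\leq\e$, both functions are $\mathcal O(\e)$ and have derivatives $\mathcal O(\e k)$. Integration by parts gives $k^2\int v_1=\mathcal O(\e)$, $k^2\int v_2=\mathcal O(\e)$ and
\[
k^2\int f_1v_1=k^2h^2\int P'^2g_1^2=\mathcal O(\e),\qquad
k^2\int f_2v_2=\int Q^2g_2^2+\frac{1}{\e^2k^2}\int Q'^2g_2^2=\frac12+\mathcal O(\e).
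\]
The supports of $v_1$ and $v_2$ are disjoint, and $\int f=\frac12+\mathcal O(\e)$. Therefore $k^2\int fv=\frac12(\rho^2-1)+\mathcal O(\e)$. For small $\e_0$ this continuous function of $\rho$ has a zero in $[0,2]$.
\end{proof}

We fix $\e_0$ so small that such an $f$ takes values in $[\frac23,\frac43]$ and the corresponding $\mu$ satisfies \eqref{eqmod}.

\paragraph{Step 5: small $X$.}
Apply Lemma \ref{lemdens} with $\ell=\ell_*$. This is allowed because $\e k\ell_*=(k/\e)^{1/3}$ is large. Place a mirror at $y_0\in[\ell_*,\ell_*+2\pi/k]$ with $ky_0\equiv\pi/4\pmod{2\pi}$, so that $k(y_1-\frac12)\equiv-\pi/2$.

The solution $v_o$ of $Lv_o=k^2v_o$ with $v_o(\frac12)=0$ has data proportional to $(1,0)$ at $y_1$. It therefore decays geometrically through the mirror. We normalize it to equal $\cos ky+\sin ky$ on $(0,y_0)$. Set also $v_e:=v/v(0)$. Then
\[
m_o^0:=-v_o'(0)=-k,\qquad m_e^0:=-v_e'(0)\in[k,\tfrac{10}9k],\qquad\|v_o\|_2^2+\|v_e\|_2^2\leq C\ell_* .
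\]
For $\#\in\{o,e\}$, Green's formula gives
\[
m_\#-m_\#^0=\mathrm i\eta\int u_\#v_\# .
\]
In the even case the multipliers drop out, since $u_e$ and $v_e$ are both orthogonal to $f$. Taking imaginary parts and using \eqref{eqim}, we find $\|u_\#\|_2\leq\|v_\#\|_2$. Hence $|m_\#-m_\#^0|\leq C\eta\ell_*\leq CkX$.

The number $D^0:=(m_o^0+m_e^0)/(m_o^0-m_e^0)$ is real, and $|D^0|\leq\frac1{19}$. If $X\leq c_0$ for a small constant $c_0$, then $|D-D^0|\leq CX\leq\frac14$. By \eqref{eqD}, $\gamma\leq CX$.

\paragraph{Step 6: $X>c_0$.}
We choose a small constant $c_1$ and then a large constant $K_2$. If $\ell_*^{-1}\leq(2+X)^{K_2}$, then $\sigma\leq(2+X)^{K_2+1}$, and Step 3 suffices.

Otherwise take $b=1$ and $\ell:=c_1/\sigma$. We have
\[
\sigma\geq c_0(2+X)^{K_2},\qquad
\e k\ell=\frac{c_1}X\Big(\frac k\e\Big)^{1/3}\geq\frac{c_1\ell_*^{-1/2}}X\geq c_1(2+X)^{K_2/2-1}.
\]
Both quantities are large, so Lemma \ref{lemdens} applies. Since $b=1$, we have $|u_n(y)|\leq Ce^{-\sigma y}$, and both $m_n$ and $m_o$ equal $s(1+\mathcal O(e^{-\sigma}))$. By \eqref{eqgreen},
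\[
r=v'(0)+m_nv(0)-\mathrm i\eta\int u_nv .
\]
The first two terms together have imaginary part at least $kh/2$. By \eqref{eqv} and $\e^2k\geq1$, the modulus of the last term is at most
\[
Ckh\Big(\frac1{\e k\ell}+c_1+\frac{\sigma^2e^{-\sigma/4}}{c_1}\Big)\leq\frac{kh}4 .
\]
Thus $|r|\asymp kh$.

Next write $p=v-v(0)u_n+q$. Then $(L+z)q=-\mathrm i\eta v$ and $q(0)=q'(\frac12)=0$. Testing with $\bar q$ and taking imaginary parts gives $\|q\|_2\leq\|v\|_2$. Since $\int fv=0$ and $\int fq=\int p(L+z)q$,
\[
\Theta=-v(0)r-\mathrm i\eta\int pv .
\]
By \eqref{eqv} and $\|u_n\|_2^2\leq C/\sigma$, we have $\|v\|_2^2+\|p\|_2^2\leq Ch^2X^3/\sigma$, with $C$ independent of $K_2$. Hence $|\Theta|\leq Ckh^2X^3$, and \eqref{eqme} yields $|m_e-m_n|\geq C^{-1}kX^{-3}$.

For $K_2$ large, $|m_n-m_o|\leq Cke^{-\sigma}$ is less than half of this lower bound. Therefore
\[
|D|\leq1+\frac{2|m_o|}{|m_o-m_e|}\leq CX^3,
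\]
and \eqref{eqD} gives $\gamma\leq C\ln(1+X)$.\qed

\subsection{Proof of Theorem \ref{thmcone}}\label{secpfcone}
For $\Re s>0$, the Laplace transform $\hat w(s)\in\K$ satisfies
\begin{equation}\label{eqlap}
\<\hat w(s),v\>_\z=\int_\Omega\mu\big(sw(0)+\partial_tw(0)\big)v\qquad(v\in\K).
\end{equation}

(1) The hypothesis gives $\kappa\omega^2\leq2M^2$, so $V\leq V_*$ for every $\z$. By \eqref{eqlap}, Lemma \ref{lemiter} applies to $\hat w(s)$. Outside $\Omega_0$, the transform of $\partial_tw$ is $s\hat w$. Integrating the estimate of Lemma \ref{lemiter} over the line $\Re s=\rho$ and using Plancherel's theorem, we get
\[
\int_0^\infty e^{-2\rho t}E(t,\Omega\setminus\Omega_n)\,dt\leq\Big(1+\frac{\rho H}{C_*V_*}\Big)^{-n}\frac{E_0}{2\rho}.
\]
The choice $\rho=n/(2T)$ proves the claim.

(2) Fix $\Re s=K$ and let $\Im s\to\infty$, with $\omega_0:=|\z|^\alpha$. Then $\kappa\omega_0^2=2|\z|^{2\alpha-1}\to\infty$. For some such $s$, Theorem \ref{thmsharp} therefore provides coefficients with $\gamma<1/(2K)$. Their density is $\alpha$-H\"older by \eqref{eqmod}.

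Choose a smooth function $\beta$ with $\int\phi_i\beta=1$, compactly supported in a part of $\tau_i$ where $a$ is smooth. Let $w$ be the fine-scale wave with
\[
w(0)=0,\qquad\mu\,\partial_tw(0)=-s^2\mu\beta+\diiv(a\nabla\beta)+\Lambda\phi_i,
\]
where $\Lambda$ is chosen so that $\int\phi_i\partial_tw(0)=0$. By \eqref{eqlap}, $\psi_i=\beta+\hat w(s)$.

Suppose that the supremum in the statement is finite. Then, with constants $C'$ independent of $n$, the Cauchy--Schwarz inequality gives
\[
\|\psi_i\|_{\Omega\setminus\Omega_n}^2\leq C'\int_0^\infty e^{-3Kt/2}E(t,\Omega\setminus\Omega_n)\,dt\leq C'e^{-n/K}.
\]
This contradicts $\gamma<1/(2K)$. The real or the imaginary part of $w$ is a real valued example.\qed

\end{document}
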